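# Optimal Subsampling for Softmax Regression with Many Categories under Bounded Covariates and Slopes

Claude

*Autonomous unpublished manuscript*

## Introduction

Softmax regression is often fitted to responses with thousands of levels, most of them rare. Yao, Zou and Wang [2023] found the limit law of the mean squared prediction error of a fit to $n$ subsampled observations, and the subsampling probabilities that minimize its mean. Their theorem keeps the number $K+1$ of categories fixed.

Here $K$ may grow. We assume a fixed covariate dimension, bounded and nondegenerate covariates, bounded fitted slopes, and no category with frequency near one. For the limit laws we also assume bounded inverse probability weights. Under these conditions the paper has three aims.

- **Find how many categories the original estimator tolerates.** If every category is expected many more than $\log K$ times, the limit law survives for $K=o(\sqrt n)$. It can fail when $K$ is of order $\sqrt n$ (Theorem 1 and Proposition 1).
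- **Remove this barrier.** A bias-corrected predictor, using $o(n)$ further draws on average, has the same limit law and optimal constant whenever $K=o(n)$. Categories may be arbitrarily rare, and the result is a finite-sample bound valid for every $K$ (Theorem 2).
- **Determine the best prediction error for every $K$.** Among procedures that know the labels and read $n$ covariate vectors on average, we find the minimax risk up to constants for each vector of frequencies. It is $O(1/n)$ even when $K$ far exceeds $n$ (Theorem 3).

Earlier refinements of optimal subsampling use conditional likelihood [Han et al., 2020; Wang and Kim, 2022], invariant criteria [Imberg et al., 2023], full-data moments [Su et al., 2023], other multinomial links [Ye et al., 2025] and second-order expansions [Wang and Xi, 2026]. Fan et al. [2024] study computation for large $K$. To our knowledge the limit theory in all of these works keeps the number of parameters fixed. Our improvement concerns the dependence on $K$. We do not recover the unbounded covariates that the fixed-$K$ theory allows.

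## Softmax Regression

The full data $\{x_i,y_i\}_{i=1}^N$ are treated as fixed, and the model need not be correct.

- The labels are $y_i\in\{0,\dots,K\}$. The covariates are $x_i=x(z_i)$, where $x=x(z)=(1,z^{\mathrm T})^{\mathrm T}\in\mathbb R^d$ and $d\ge2$.
- Category $k$ has relative frequency $f_k$, and $\mu_k$ is the mean of its $z_i$. We write $f=(f_0,\dots,f_K)$, $|\cdot|$ for the Euclidean norm, and $\mathbb B$ for the closed unit ball of $\mathbb R^{d-1}$.
- $P$ is the empirical law of the $z_i$. For a measure $\nu$, both $\nu g$ and $\nu[g]$ denote $\int g\,d\nu$.
- The full-data maximum likelihood estimator (MLE) $\hat\beta$ gives the fitted probabilities and score equations
$$p_k(z)=\frac{e^{\hat\beta_k^{\mathrm T}x}}{\sum_l e^{\hat\beta_l^{\mathrm T}x}},\qquad P[p_kx]=f_k\,x(\mu_k).\tag{1}$$
- The mean squared prediction error of a predictor $\tilde p$ is $\|\tilde p-p\|^2=\sum_kP[(\tilde p_k-p_k)^2]$.

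None of the following assumptions depends on the model constraint.

**Assumption 1.** All $z_i\in\mathbb B$, $P[xx^{\mathrm T}]\succeq\lambda I$, and $0<f_k\le1-\lambda$ for all $k$, where $\lambda>0$.

**Assumption 2.** The full-data MLE exists, and the slope parts of any two $\hat\beta_k$ are at distance at most $B$.

**Assumption 3.** The subsampling probabilities satisfy $N\pi_i\ge\kappa>0$.

The positive constants $c$ and $C$ depend only on $d,\lambda,B$ and, where Assumption 3 is used, $\kappa$. They never depend on $K$, $f$, $n$ or $N$.

## Optimal Subsampling with the Weighted Likelihood Estimator

The following scheme is that of Yao and Wang [2019].

**Algorithm 1** Weighted Likelihood Subsampling

**Sampling:** Draw indices $i_1,\dots,i_n$ independently from $\{\pi_i\}$, and put $w_j=1/(N\pi_{i_j})$.

**Estimation:** Maximize the log-likelihood of the subsample with weights $w_j$. Call the fitted probabilities $p_{\rm sub}$.

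We recall the fixed-$K$ result. Under the constraint $\beta_0=0$, let $\psi_i$ be the score of observation $i$, $M_N$ the negative Hessian of the average log-likelihood, and $\dot p(z)$ the Jacobian of the probability vector, all at $\hat\beta$. Put
$$V_N=M_N^{-1}\Big(\frac1{N^2}\sum_i\frac{\psi_i\psi_i^{\mathrm T}}{\pi_i}\Big)M_N^{-1},\qquad \Omega_N=P[\dot p^{\mathrm T}\dot p],\qquad W_N=Z^{\mathrm T}V_N^{1/2}\Omega_NV_N^{1/2}Z,$$
where $Z$ is a standard normal vector. Define also
$$\xi_i=\dot p\,M_N^{-1}\psi_i,\qquad v=\frac1n\sum_{j=1}^nw_j\xi_{i_j}.$$

- Theorem 2 of Yao, Zou and Wang [2023] says that, for fixed $K$ and under moment conditions, $n\|p_{\rm sub}-p\|^2$ and $W_N$ share their asymptotic distribution.
- The mean $\mathbb EW_N=N^{-2}\sum_i\|\xi_i\|^2/\pi_i$ is smallest at their probabilities $\pi_i^{\rm P}\propto\|\xi_i\|$. Its minimum is $c_{\rm P}=(N^{-1}\sum_i\|\xi_i\|)^2$.
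- Under Assumptions 1 and 2, Lemma 4 below gives $c\le\|\xi_i\|\le C$. Hence $c\le c_{\rm P}\le C$ and $c\le N\pi_i^{\rm P}\le C$ for every $K$. In particular $\pi^{\rm P}$ satisfies Assumption 3.

**Theorem 1.** *Let Assumptions 1–3 hold with fixed $d,\lambda,B,\kappa$ along a sequence with $n\to\infty$. Suppose that*
$$\frac{n\min_kf_k}{\log(K+1)}\to\infty\qquad\text{and}\qquad K|f|=o(\sqrt n).$$
*Then $p_{\rm sub}$ exists with probability tending to one, and $\|p_{\rm sub}-p-v\|=o_P(n^{-1/2})$. The Lévy–Prokhorov distance between the laws of $n\|p_{\rm sub}-p\|^2$ and $W_N$ tends to zero.*

For equal frequencies the conditions reduce to $K\log K=o(n)$. When one category is common they require $K=o(\sqrt n)$. The following example shows that this restriction cannot be removed.

- Let $d=2$, $f_0=1/2$, and $f_k=1/(2K)$ for $k\ge1$.
- Within each category, let $z$ take the values $-1,0,1$ equally often.
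- Let $\kappa\le N\pi_i\le1/\kappa$. This covers uniform sampling and $\pi^{\rm P}$.

**Proposition 1.** *In this example, if $K\to\infty$ and $K\log K=o(n)$, then*
$$n\|p_{\rm sub}-p\|^2\ge\{1-o_P(1)\}\,(n\|v\|^2+cK^2/n).$$
*Thus the limit law fails if $K/\sqrt n$ is bounded away from zero, and the rate $1/n$ fails if $K/\sqrt n\to\infty$.*

The cause is an incidental parameter bias in the sense of Neyman and Scott [1948]. Noise in the slopes of the rare categories accumulates in the denominator of (1) and distorts the prediction for the common category.

## Optimal Subsampling with Bias Correction

Let $G=\sum_kf_k\delta_{\mu_k}$ be the distribution of the category means. The ratios $p_k/f_k$ are determined by $P$, $G$ and $\mu_k$, and the bias arises when $G$ is replaced by the distribution of noisy means. We first build a fit that accepts a signed estimate of $G$, and then remove the bias from that estimate.

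The fit is based on the multinomial–Poisson transformation [Baker, 1994; Taddy, 2015].

- Let $\mathcal H$ be the $L^2$ Sobolev space of order $s=d+3$ on $\mathbb B$, so that $\|g\|_{C^3}\le C\|g\|_{\mathcal H}\le C\|g\|_{C^s}$. Its dual $\mathcal H^*$ is a Hilbert space with norm $\|\cdot\|_*$. The dual contains all finite measures on $\mathbb B$ and, for $t,\mu\in\mathbb B$, the functionals
$$L_t(\mu):\ g\mapsto g(t)+(\mu-t)^{\mathrm T}\nabla g(t).$$
- Put $R=1+4B/\sqrt\lambda$. Fix a smooth convex penalty $\rho(\theta)\ge0$ that depends only on the slope part $b$ of $\theta$, vanishes for $|b|\le R$, and grows at least quadratically in $|b|$.
- A finitely supported measure $Q$ on $\mathbb B$ is *admissible* if $Q1\le2$ and $Q[xx^{\mathrm T}]\succeq(\lambda/2)I$. For such $Q$ and a function $h$, define
$$\Lambda_{Q,h}(\mu)=\max_\theta\big\{\theta^{\mathrm T}x(\mu)-Q[e^{\theta^{\mathrm T}x-h}]-\rho(\theta)\big\}.$$
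Denote the maximizer by $\theta_{Q,h}(\mu)$, and put $r_{Q,h}(z,\mu)=\exp\{\theta_{Q,h}(\mu)^{\mathrm T}x(z)-h(z)\}$.

Throughout, $P$ and $Q$ act on the variable $z$, while $G$ and its estimates act on $\mu$.

**Algorithm 2** Profile Fit

**Input:** A finitely supported measure $Q$ and a functional $\hat G\in\mathcal H^*$. If $Q$ is not admissible, return $\hat r=1$.

**Profiling:** Let $\hat h$ maximize $\hat G[\Lambda_{Q,h}]$ over functions $h$ on the support of $Q$ with $|h|\le R$ and $Q[xh]=0$. Put $\hat\theta=\theta_{Q,\hat h}$.

**Output:** $\displaystyle \hat r(z,\mu)=\frac{e^{\hat\theta(\mu)^{\mathrm T}x(z)}}{\max\{\hat G[e^{\hat\theta(\cdot)^{\mathrm T}x(z)}],\,e^{-R}\}}$.

The bias is removed by the randomized multilevel device of Rhee and Glynn [2015] and Blanchet and Glynn [2015]. Take $F:\mathbb B\to\mathcal H^*$, a category $k$ and an integer $m\ge1$. Draw a level $l\ge1$ with probability $2\cdot3^{-l}$, and then draw $2^lm$ covariates uniformly with replacement from category $k$. Let $t_0$ be the mean of the first $m$ draws, and $t',t''$ the means of the two halves. Set
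$$Y(F,k,m)=F(t_0)+\frac{3^l}2\Big\{F\Big(\frac{t'+t''}2\Big)-\frac{F(t')+F(t'')}2\Big\}.$$
The expected number of draws is $4m$.

The size of the correction is governed by
$$\omega=\sum_k\min(f_k,1/n),\qquad \frac1n\le\omega\le\min\Big(1,\frac{K+1}n\Big).$$
Up to an absolute factor, $n\omega$ is the expected number of distinct categories in $n$ uniform draws.

**Algorithm 3** Two-Stage Bias-Corrected Subsampling

**First stage sampling:** Draw the subsample of Algorithm 1. Put $Q=n^{-1}\sum_jw_j\delta_{z_{i_j}}$, and define $\hat f_k$ and $\hat\mu_k$ by
$$\hat f_k\,x(\hat\mu_k)=n^{-1}\sum_jw_j1\{y_{i_j}=k\}\,x_{i_j},$$
with $\hat\mu_k=0$ if $\hat f_k=0$. Put $\hat G_0=\sum_k\hat f_k\delta_{\hat\mu_k}$ and $F_k(t)=L_t(\hat\mu_k)-\delta_{\hat\mu_k}$.

**Second stage sampling:** Let $m=\lceil\omega^{-1/2}\rceil$ and $J=\lceil n\omega^{3/4}\rceil$. Independently for $j\le J$, draw $k_j$ with probabilities $\hat f_k/Q1$ and generate $Y_j=Y(F_{k_j},k_j,m)$.

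**Combining:** Run Algorithm 2 with $Q$ and $\hat G=\hat G_0+(Q1/J)\sum_jY_j$. Predict $\tilde p_k(z)=\hat f_k\,\hat r(z,\hat\mu_k)$.

**Theorem 2.** *Under Assumptions 1–3, for all $n$, $N$ and $K$, the second stage of Algorithm 3 makes at most $16n\omega^{1/4}$ draws in expectation, and*
$$n\,\mathbb E\|\tilde p-p-v\|^2\le C\omega^{1/4}.$$
*For every 1-Lipschitz function $\varphi:\mathbb R\to\mathbb R$,*
$$\big|\mathbb E\varphi(n\|\tilde p-p\|^2)-\mathbb E\varphi(W_N)\big|\le C\omega^{1/8}.$$

- The limit law holds whenever $\omega\to0$. This covers $K=o(n)$ with no lower bound on the frequencies. It also covers every $K$ if $f_k\le A(k+1)^{-a}$ for fixed $A$ and $a>1$.
- Taking $\varphi(t)=t$ gives $n\mathbb E\|\tilde p-p\|^2=\operatorname{tr}(V_N\Omega_N)+O(\omega^{1/8})$. So, when $\omega\to0$, $\pi^{\rm P}$ asymptotically minimizes the actual risk among probabilities satisfying Assumption 3.
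- This optimal value is no longer a benchmark when $K$ is a large multiple of $n$. With equal frequencies, the constant predictor $f$ has error at most $C/(K+1)$, which is then below $c_{\rm P}/(2n)$.

## Minimax Optimal Subsampling for Any Number of Categories

A *procedure with budget $n$* knows all labels and reads covariate vectors one at a time, adaptively and possibly at random. Whatever the covariates, it reads at most $n$ of them in expectation. It may return any function $\tilde p:\mathbb B\to\mathbb R^{K+1}$.

Order the frequencies as $f_{(1)}\ge f_{(2)}\ge\cdots$, padded with zeros, and put
$$\tau=\frac1n\sum_{k\le n}f_{(k)},\qquad \Psi_n(f)=\frac1n\Big(\sum_{k\le n}f_{(k)}\Big)^2+\sum_{k>n}f_{(k)}^2 .$$
We have $|f|^2\le n\Psi_n(f)$. Since $f_{(k)}\le\tau$ for $k>n$, we also have $\Psi_n(f)\le n\tau^2+\tau(1-n\tau)=\tau\le1/n$.

**Algorithm 4** Frequency-Allocated Subsampling

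**Sampling:** If $n<10$, predict $f$ and stop. Otherwise let $Q$ be the empirical law of $\lfloor n/10\rfloor$ uniform draws. Let $\hat G$ be the average of $\lfloor n/10\rfloor$ independent copies of $Y(t\mapsto\delta_t,k,1)$, each with its own $k$ drawn from $f$. For every $k$, let $\hat\mu_k$ be the mean of $n_k=\lfloor f_k/(2\tau)\rfloor$ uniform draws from category $k$, with $\hat\mu_k=0$ if $n_k=0$.

**Estimation:** Run Algorithm 2 and predict $\tilde p_k(z)=f_k\hat r(z,\hat\mu_k)$.

**Theorem 3.** *Let $f$ be a rational probability vector with $0<f_k\le1-\lambda$. Let $\mathcal D(f)$ consist of the datasets of all sizes that have frequencies $f$ and satisfy Assumptions 1 and 2.*

*(a) Algorithm 4 has budget $n$, and $\mathbb E\|\tilde p-p\|^2\le C\Psi_n(f)$ on $\mathcal D(f)$.*

*(b) If $\lambda\le1/(2d)$ and $B>0$, every procedure with budget $n$ has $\sup_{\mathcal D(f)}\mathbb E\|\tilde p-p\|^2\ge c\,\Psi_n(f)$.*

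*(c) Suppose the means $\mu_k$ are also supplied. Run Algorithm 2 with $\hat G=G$ and the empirical law of $n$ uniform draws. Then $\tilde p_k=f_k\hat r(\cdot,\mu_k)$ satisfies $\mathbb E\|\tilde p-p\|^2\le C|f|^2/n$ on $\mathcal D(f)$.*

- For Zipf frequencies $f_k\propto1/(k+1)$ with $K\ge n\ge2$, the minimax risk has order $n^{-1}(\log n/\log K)^2$.
- Part (c) needs one $O(Nd)$ pass over the covariates, so it lies outside the budget model. For equal frequencies it improves on $c_{\rm P}/n$ by a factor of order $K$, with no relation required between $K$ and $n$. The use of full-data moments follows the idea of Su et al. [2023].

## Practical Implementation

- Algorithm 2 singles out no baseline category and has at most $n$ unknowns, whatever $K$ is. Evaluating its objective takes one $d$-dimensional Poisson fit per support point of $\hat G$. For the inputs used above, the proofs show that the objective is strictly concave with probability at least $1-C/n$.
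- Valid values of $\lambda$ and $B$ must be known, because they define $R$.
- The entries of $\tilde p(z)$ need not sum to one. Euclidean projection onto the simplex cannot increase the error, so it preserves all upper bounds on the risk.
- As in the original theorem, $\pi^{\rm P}$ involves the full-data MLE. Theorem 2 applies conditionally to any pilot-based probabilities that satisfy Assumption 3, but we do not analyze the accuracy of a pilot. Algorithm 4 needs none.

## Proofs

Bounds written $O(\cdot)$ have constant $C$ and are uniform in $z,\mu\in\mathbb B$ and in $k$.

### Stability of the profile fit

**Lemma 1.** *Let $Q$ be admissible and $|h|,|h'|\le R$. Then $\|\theta_{Q,h}\|_{C^s}\le C$, $c\le r_{Q,h}\le C$, and*
$$\|\theta_{Q,h'}-\theta_{Q,h}\|_{C^s}\le C\|h'-h\|_{L^2(Q)}.$$
*If also $\|h\|_{C^s}\le C$, then $\|\theta_{Q,h}-\theta_{P,h}\|_{C^s}\le C\|Q-P\|_*$. The output of Algorithm 2 always satisfies $0\le\hat r\le C$.*

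*Proof.* The problem depends on $(Q,h)$ only through $\nu=e^{-h}Q$. This measure lies in a convex set $\{\nu:\nu1\le C,\ \nu[xx^{\mathrm T}]\succeq cI\}$, and we argue for any $\nu$ in that set.

The objective is strictly concave. After maximization over the intercept it equals $-\rho$ plus a 2-Lipschitz function of the slope. So a unique maximizer exists, and it is characterized by
$$\nu[xe^{\theta^{\mathrm T}x}]+\nabla\rho(\theta)=x(\mu).\tag{2}$$
The first coordinate says $\nu e^{\theta^{\mathrm T}x}=1$. Hence $|\nabla\rho(\theta)|\le2$, which bounds the slope and then the intercept. The Jacobian $H=\nu[xx^{\mathrm T}e^{\theta^{\mathrm T}x}]+\nabla^2\rho$ satisfies $H\succeq cI$. The implicit function theorem now bounds the $\mu$-derivatives of each fixed order.

Along the segment from $\nu$ to $\nu'$, the derivative of $\theta$ is $-H^{-1}(\nu'-\nu)[xe^{\theta^{\mathrm T}x}]$. Its $\mu$-derivatives up to order $s$ are bounded combinations of terms $(\nu'-\nu)[x^\alpha e^{\theta^{\mathrm T}x}]$, with monomials $x^\alpha$ of degree at most $s+1$. These terms are $O(\|h'-h\|_{L^2(Q)})$ in the first case and $O(\|Q-P\|_*)$ in the second. ∎

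Write $r_k=p_k/f_k$ and $\Gamma_k=P[r_kxx^{\mathrm T}]$.

**Lemma 2.** *We have $e^{-2B}\le r_k\le e^{2B}$, $\|r_k\|_{C^s}\le C$ and $\Gamma_k\succeq cI$. For each admissible $Q$ there is a function $h$ with $Q[xh]=0$, $|h|\le R-1$ and $\|h\|_{C^s}\le C$, with the following properties. Each $\theta_{P,h}(\mu_k)$ has slope of norm at most $R-1$, and $r=r_{P,h}$ satisfies*
$$r(z,\mu_k)=r_k(z),\qquad G[r]=1,\qquad L_{\mu_k}(\mu)[r]=r_k\,x^{\mathrm T}\Gamma_k^{-1}x(\mu).\tag{3}$$

*Proof.* Assumption 2 gives $|\nabla\log p_k|\le B$, and (1) gives $Pr_k=1$. This bounds $r_k$ on both sides and gives $\Gamma_k\succeq cI$.

Take $\hat\beta_0=0$, and let $h_0$ be $\log\sum_ke^{\hat\beta_k^{\mathrm T}x}$ minus its value at $z=0$. Then $|h_0|\le B$. The derivatives of $h_0$ are cumulants of a random vector bounded by $B$, so $h_0$ and $r_k$ have bounded $C^s$ norms.

Let $\gamma^{\mathrm T}x$ be the least squares fit to $h_0$ under $Q$. Then $(\lambda/2)|\gamma|^2\le Qh_0^2\le2B^2$, so $|\gamma|\le2B/\sqrt\lambda$. Thus $h=h_0-\gamma^{\mathrm T}x$ has the stated bounds. Moreover $r_k=e^{\theta_k^{\mathrm T}x-h}$ for some $\theta_k$ whose slope has norm at most $B+|\gamma|\le R-1$.

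By (1), $\theta_k$ solves (2) with $\nu=e^{-h}P$ and $\mu=\mu_k$. This gives the first two identities in (3). The penalty vanishes near $\theta_k$, so the derivative of $\theta_{P,h}$ at $\mu_k$ in direction $\mu-\mu_k$ is $\Gamma_k^{-1}\{x(\mu)-x(\mu_k)\}$. Finally $x^{\mathrm T}\Gamma_k^{-1}x(\mu_k)=1$, because $x(\mu_k)$ is the first column of $\Gamma_k$. This gives the third identity. ∎

From now on $h$ and $r$ denote the functions of Lemma 2.

**Lemma 3.** *Let $\Delta=\|Q-P\|_*+\|\hat G-G\|_*$. There is a constant $c_0>0$ such that, if $\Delta\le c_0$, then $Q$ is admissible and the following holds. For any $h^\circ$ on $\mathbb B$ with $|h^\circ|\le R$ and $Q[xh^\circ]=0$,*
$$\sup|\hat\theta-\theta_{Q,h^\circ}|+\sup|\hat r-r_{Q,h^\circ}|\le C\eta,\qquad \eta=\sup_z\big|\hat G[r_{Q,h^\circ}]-1\big|.$$

*Proof.* Admissibility follows by applying $Q-P$ to the entries of $xx^{\mathrm T}$. On the support of $Q$, put $u=\hat h-h^\circ$, $h_t=h^\circ+tu$ and $r_t=r_{Q,h_t}$ for $0\le t\le1$. By (2),
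$$\partial_t\Lambda_{Q,h_t}=Q[r_tu],\qquad -\partial_t^2\Lambda_{Q,h_t}=Q[r_tu^2]-Q[r_tux]^{\mathrm T}H^{-1}Q[r_tux]=:A_t(\mu).$$
Since $H\succeq Q[r_txx^{\mathrm T}]$, $r_t\ge c$ and $Q[xu]=0$,
$$A_t(\mu)\ge\min_\gamma Q[r_t(u-\gamma^{\mathrm T}x)^2]\ge c\,Qu^2 .$$
Lemma 1 gives $\|A_t\|_{C^s}\le C\,Qu^2$. As $G$ is a probability measure, $\hat G[A_t]\ge(c-Cc_0)Qu^2\ge(c/2)Qu^2$ when $c_0$ is small.

Optimality of $\hat h$, Taylor's formula and $Qu=0$ now give
$$0\le\hat G[\Lambda_{Q,\hat h}-\Lambda_{Q,h^\circ}]\le Q\big[(\hat G[r_{Q,h^\circ}]-1)u\big]-(c/4)Qu^2 .$$
Hence $\|u\|_{L^2(Q)}\le C\eta$, and Lemma 1 gives $\|\hat\theta-\theta_{Q,h^\circ}\|_{C^s}\le C\eta$. Since $\|\hat G\|_*\le C$, it follows that $\hat G[e^{\hat\theta^{\mathrm T}x}]=e^{h^\circ}+O(\eta)$ on all of $\mathbb B$. Taking the maximum with $e^{-R}\le e^{h^\circ}$ preserves this relation, which proves the bound on $\hat r$. ∎

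For $h^\circ=h$ we have $\hat G[r_{Q,h}]-1=(\hat G-G)[r_{Q,h}]+G[r_{Q,h}-r]=O(\Delta)$. Lemmas 1–3 therefore give, when $\Delta\le c_0$,
$$|\hat\theta(\mu)-\theta_{P,h}(\mu_k)|+|\hat r(z,\mu)-r_k(z)|\le C(\Delta+|\mu-\mu_k|).\tag{4}$$
The bound on $|\hat r-r_k|$ also holds when $\Delta>c_0$, because both functions are bounded.

### Linearization

Let $\Pi_ku=x^{\mathrm T}\Gamma_k^{-1}P[r_kux]$ be the projection of $u$ onto affine functions in $L^2(r_kP)$.

**Lemma 4.** *Put $S_{ik}=\{1(y_i=k)-p_k(z_i)\}x_i$. There are functions $u_i$ with $\sum_iu_i=0$ and $\|u_i\|_{\mathcal H}\le C$ such that the $k$th component of $\xi_i$ is*
$$\xi_{ik}=r_kx^{\mathrm T}\Gamma_k^{-1}S_{ik}+p_k(\Pi_ku_i-u_i).\tag{5}$$
*Moreover $c\le\|\xi_i\|\le C$.*

*Proof.* Write $M_N^{-1}\psi_i=(D_1,\dots,D_K)$, $D_0=0$ and $u=\sum_kp_kD_k^{\mathrm T}x$. Then $\xi_{ik}=p_k(D_k^{\mathrm T}x-u)$. The equation $M_ND=\psi_i$ says that $P[\xi_{ik}x]=S_{ik}$ for $k\ge1$. The same holds for $k=0$, because both sides sum to zero over $k$. Thus $f_k\Gamma_kD_k=S_{ik}+f_kP[r_kux]$, which is (5) with $u$ in place of $u_i$.

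Let $u_i$ be $u$ minus its least squares affine fit under $P$. This leaves (5) unchanged. Also $u_i$ is linear in $\psi_i$, so $\sum_iu_i=0$. Summing (5) over $k$ gives
$$u_i-\sum_kp_k\Pi_ku_i=g_i,\qquad g_i=\sum_kr_kx^{\mathrm T}\Gamma_k^{-1}S_{ik}.\tag{6}$$
Here $\|g_i\|_{C^s}\le C$, since $\sum_k|S_{ik}|\le2\sqrt2$. Multiplying (6) by $u_i$ and integrating,
$$P[u_ig_i]=\sum_kf_kP[r_k(u_i-\Pi_ku_i)^2]\ge e^{-2B}Pu_i^2 .$$
Hence $Pu_i^2\le C$, and the affine functions $\Pi_ku_i$ have bounded coefficients. Now (6) gives $\|u_i\|_{C^s}\le C$, and (5) gives $\|\xi_i\|\le C$.

For the lower bound take $k=y_i$. Then $\sqrt2\|\xi_i\|\ge|S_{ik}|\ge\sum_{l\ne k}p_l(z_i)\ge e^{-2B}\lambda$. ∎

For the first stage sample, define
$$G_{\rm lin}=\sum_k\hat f_kL_{\mu_k}(\hat\mu_k),\qquad \bar u=\frac1n\sum_jw_ju_{i_j},\qquad \varepsilon=\|Q-P\|_*+\|G_{\rm lin}-G\|_*+\|\bar u\|_{\mathcal H},$$
$$T_k=\hat f_kx(\hat\mu_k)-f_kx(\mu_k),\qquad e_k=|T_k|,\qquad a_k=\min(e_k,e_k^2/f_k).$$
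Since $L_t(\mu)$ is affine in $\mu$, $G_{\rm lin}$ is the average of the terms $w_jL_{\mu_{y_{i_j}}}(z_{i_j})$, each of mean $G$. So each norm in $\varepsilon$ is that of an average of bounded, centered, independent vectors in a Hilbert space.

The power $l\ge1$ of $w_j1\{y_{i_j}=k\}$ has mean at most $\kappa^{1-l}f_k$. Hence $\mathbb Ee_k\le Cf_k$, $\mathbb Ee_k^2\le Cf_k/n$ and $\mathbb Ee_k^4\le C(f_k^2/n^2+f_k/n^3)$. Treating $f_k\le1/n$ and $f_k>1/n$ separately, we obtain
$$\varepsilon\le C,\qquad\mathbb E\varepsilon^4\le C/n^2,\qquad\sum_k\mathbb Ea_k\le C\omega,\qquad\sum_k\mathbb Ea_k^2\le C\omega/n.\tag{7}$$
Also $\hat f_k(\hat\mu_k-\mu_k)=(-\mu_k,I)T_k$ and $f_k(\hat\mu_k-\mu_k)=(-\hat\mu_k,I)T_k$. Together with $|\hat\mu_k-\mu_k|\le2$, these give
$$\max(f_k,\hat f_k)|\hat\mu_k-\mu_k|\le\sqrt2e_k,\qquad \hat f_k|\hat\mu_k-\mu_k|^2\le Ca_k.\tag{8}$$

**Lemma 5.** *Run Algorithm 2 with the first stage $Q$ and any $\hat G$. Put $\zeta=\|\hat G-G_{\rm lin}\|_*$ and $\tilde p_k=\hat f_k\hat r(\cdot,\hat\mu_k)$. Then, for every realization,*
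$$|\tilde p_k-p_k-v_k|\le C\{f_k(\zeta+\varepsilon^2)+a_k\}.$$

*Proof.* The weighted subsample average of $S_{ik}$ is $T_k-f_k(Q-P)[r_kx]$. So (5) and (3) give
$$p_k+v_k=\hat f_kL_{\mu_k}(\hat\mu_k)[r]+p_kq_k,\qquad q_k=\Pi_k\bar u-\bar u-x^{\mathrm T}\Gamma_k^{-1}(Q-P)[r_kx].\tag{9}$$
If $Q$ is not admissible, read $L_{\mu_k}(\hat\mu_k)[r]$ as the explicit expression in (3). Since $q_k=O(\varepsilon)$, the quantity to be bounded is always $O(f_k+e_k)$. We may therefore assume that $e_k\le f_k$ and that $\varepsilon+\zeta$ is below a small constant.

Let $u$ be $\bar u$ minus its least squares affine fit under $Q$. Then $\|u\|_{\mathcal H}\le C\varepsilon$, and $h^\circ=h+u$ is allowed in Lemma 3. Put $r^\circ=r_{Q,h^\circ}$. By Lemma 1, $r^\circ-r$ has $C^s$ norm $O(\varepsilon)$ as a function of $\mu$.

For any category $l$, Lemma 1 also gives $D=\theta_{Q,h^\circ}(\mu_l)-\theta_{P,h}(\mu_l)=O(\varepsilon)$. The penalty gradient vanishes at both points, so (2) yields $Q[xr_le^{D^{\mathrm T}x-u}]=P[xr_l]$. Expand the exponential, and use $(Q-P)[xr_l(D^{\mathrm T}x-u)]=O(\varepsilon^2)$, to get
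$$\Gamma_lD-P[r_lux]+(Q-P)[r_lx]=O(\varepsilon^2).$$
Since $\Pi_lu-u=\Pi_l\bar u-\bar u$, this means $D^{\mathrm T}x-u=q_l+O(\varepsilon^2)$. Hence
$$(r^\circ-r)(z,\mu_l)=r_lq_l+O(\varepsilon^2).\tag{10}$$

Summing (9) over categories gives $1=G_{\rm lin}[r]+\sum_lp_lq_l$. With (10) we obtain
$$\hat G[r^\circ]=(\hat G-G_{\rm lin})[r^\circ]+(G_{\rm lin}-G)[r^\circ-r]+G_{\rm lin}[r]+G[r^\circ-r]=1+O(\zeta+\varepsilon^2).$$
Lemma 3 now gives $\hat r-r^\circ=O(\zeta+\varepsilon^2)$. By (8), (10) and $\hat f_k\le2f_k$,
$$\begin{aligned}
\hat f_k(\hat r-r^\circ)(z,\hat\mu_k)&=O\{f_k(\zeta+\varepsilon^2)\},\\
\hat f_k(r^\circ-r)(z,\hat\mu_k)&=p_kq_k+O(f_k\varepsilon^2+\varepsilon e_k),\\
\hat f_k\,r(z,\hat\mu_k)&=\hat f_kL_{\mu_k}(\hat\mu_k)[r]+O(a_k).
\end{aligned}$$
Add these, compare with (9), and use $2\varepsilon e_k\le f_k\varepsilon^2+a_k$. ∎

**Lemma 6.** *For 1-Lipschitz $\varphi$, $|\mathbb E\varphi(n\|v\|^2)-\mathbb E\varphi(W_N)|\le Cn^{-1/6}$.*

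*Proof.* We use Lindeberg's replacement method. The vectors $w_j\xi_{i_j}$ are independent, centered and bounded in $\|\cdot\|$. Replacing them by Gaussian vectors with the same covariance turns $n\|v\|^2$ into a copy of $W_N$. The norms of these Gaussian vectors have sixth moments at most $C$. The norms of all mixed sums, divided by $\sqrt n$, have fourth moments at most $C$.

Mollify $\varphi$ at scale $t\le1$. This changes it by $O(t)$, and the map $g\mapsto\varphi_t(\|g\|^2)$ has third derivative of norm at most $Ct^{-2}(1+\|g\|^3)$. The first two moments match, so each replacement costs $Ct^{-2}n^{-3/2}$. The total error is $C(t+t^{-2}n^{-1/2})$. Take $t=n^{-1/6}$. ∎

**Lemma 7.** *Suppose $t\mapsto F(t)[g]$ has $C^2$ norm at most $C\|g\|_{\mathcal H}$ for every $g$. Then $Y=Y(F,k,m)$ satisfies $\mathbb EY=F(\mu_k)$ and $\mathbb E\|Y\|_*^2\le2\mathbb E\|F(t_0)\|_*^2+C/m^2$.*

*Proof.* The term in braces in $Y$ has norm at most $C|t'-t''|^2$. Given $l$, its second moment is therefore at most $C4^{-l}m^{-2}$. The second claim follows from $\sum_l(3/4)^l<\infty$.

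Let $\bar z_j$ be the mean of $j$ draws from category $k$. Then
$$\mathbb EY=\mathbb EF(\bar z_m)+\sum_{l\ge1}\{\mathbb EF(\bar z_{2^lm})-\mathbb EF(\bar z_{2^{l-1}m})\}.$$
The series telescopes to $F(\mu_k)$, because $F$ is Lipschitz. ∎

The hypothesis holds for $t\mapsto\delta_t$ and for each $F_k$, since $\|g\|_{C^3}\le C\|g\|_{\mathcal H}$.

### Proof of Theorem 1

The first condition implies $\omega\le(K+1)/n\to0$. Apply Lemma 5 with $\hat G=\hat G_0$. By Taylor's formula and (8), $\zeta\le C\sum_ka_k=O_P(\omega)$. Then (7) gives
$$\sqrt n\,\|\tilde p-p-v\|=O_P(\sqrt n\,|f|\omega+\sqrt\omega)=o_P(1).$$
In view of Lemma 6, it remains to show that $\tilde p=p_{\rm sub}$ with probability tending to one.

Bernstein's inequality gives $\mathbb P(e_k>tf_k)\le2d\,e^{-ct^2nf_k}$ for $t\le1$, so $\max_ke_k/f_k=o_P(1)$. Put $\hat\theta_k=\hat\theta(\hat\mu_k)$ and $h'=\log\sum_k\hat f_ke^{\hat\theta_k^{\mathrm T}x}$. By (4) and (8), uniformly in $k$ and $z$,
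$$\hat\theta_k=\theta_{P,h}(\mu_k)+o_P(1),\qquad h'=h+o_P(1),\qquad\tilde p_k/p_k=1+o_P(1).\tag{11}$$
In particular, with probability tending to one the denominator of $\hat r$ is $e^{h'}$, and $\tilde p$ is a softmax model.

By construction, $((\hat\theta_k)_k,\hat h)$ maximizes
$$\Phi(\theta,g)=\sum_k\hat f_k\{\theta_k^{\mathrm T}x(\hat\mu_k)-Q[e^{\theta_k^{\mathrm T}x-g}]-\rho(\theta_k)\}-Qg$$
subject to $|g|\le R$ and $Q[xg]=0$. Since $\sum_k\hat f_kx(\hat\mu_k)=Qx$, replacing $(\theta_k,g)$ by $(\theta_k-\gamma,g-\gamma^{\mathrm T}x)$ changes only the penalty.

Take $\gamma$ to be the least squares coefficient of $h'$ under $Q$. It is $o_P(1)$ by (11). With probability tending to one, $h'-\gamma^{\mathrm T}x$ is then feasible and all the penalties vanish. Hence $\Phi(\hat\theta,h')\le\Phi(\hat\theta,\hat h)$. But $h'$ is the unique unconstrained maximizer of $\Phi(\hat\theta,\cdot)$ on the support of $Q$, so $\hat h=h'$ there.

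Equation (2) now reads $Q[\tilde p_kx]=\hat f_kx(\hat\mu_k)$. These are the score equations of Algorithm 1. Its objective is strictly concave under either model constraint, because $Q$ is admissible. Thus $\tilde p=p_{\rm sub}$. ∎

### Proof of Proposition 1

Here $p_k\equiv f_k$, $\mu_k=0$, and each $v_k$ is affine. The proof of (11) and of $\tilde p=p_{\rm sub}$ used only the first condition of Theorem 1, which holds. Write $\hat p=p_{\rm sub}$ and $E=\hat p-p$, so that $\|E\|=o_P(1)$. The inequalities below hold with probability tending to one.

*The fitted slopes are dispersed.* Write $\hat p_k/\hat p_0=e^{\alpha_k+b_kz}$. By (11), $e^{\alpha_k}\ge f_k$. By the score equations, $\hat\mu_k$ is the mean of $z$ under the law proportional to $e^{b_kz}\hat p_0Q$. This mean is 1-Lipschitz in $b_k$, so $|b_k|\ge|\hat\mu_k-\hat\mu_0|$.

Put $U_k=\hat f_k\hat\mu_k$, and expand $n\sum_{k\ge1}U_k^2$ as a double sum over the draws. The diagonal part is an average of bounded independent variables with mean at least $\kappa/3$. The off-diagonal part is a degenerate U-statistic, because $\mu_k=0$. It has mean zero and variance at most $2\sum_{k\ge1}(f_k/\kappa)^2\to0$. Hence $\sum_{k\ge1}U_k^2\ge c/n$.

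Using $\hat f_k\le2f_k$ and $\hat\mu_0^2=O_P(1/n)$, we get
$$\frac1{\hat p_0(1)}+\frac1{\hat p_0(-1)}-\frac2{\hat p_0(0)}=\sum_{k\ge1}e^{\alpha_k}(2\cosh b_k-2)\ge\sum_{k\ge1}f_kb_k^2\ge\frac K4\sum_{k\ge1}U_k^2-\hat\mu_0^2\ge\frac{cK}n .$$

*The dispersion adds to the error.* Let $\Pi$ be the projection onto affine functions in $L^2(P)$. Since $P$ is uniform on three points and $1/\hat p_0=2-4E_0+O(E_0^2)$, the last display gives
$$\|E-\Pi E\|\ge cK/n-C\|E\|^2 .$$
The score equations also give $Q[E_kx]=P[v_kx]$. The three masses of $Q-P$ are $O(\varepsilon)$, so $\|\Pi E-v\|\le C\varepsilon\|E\|$. By Pythagoras,
$$\{1+o_P(1)\}\|E\|\ge(\|v\|^2+c^2K^2/n^2)^{1/2}.$$
This is the stated inequality. Its consequences follow from Lemma 6 and the tightness of $W_N$. ∎

### Proof of Theorem 2

Since $n\omega^{3/4}\ge1$ and $\omega^{-1/2}\ge1$, the expected number of draws is $4Jm\le16n\omega^{1/4}$.

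Condition on the first stage. By Lemma 7, $\hat G$ has conditional mean $\hat G_0+\sum_k\hat f_kF_k(\mu_k)=G_{\rm lin}$. We also have $\|F_k(t)\|_*\le C|t-\hat\mu_k|^2$, $\mathbb E|t_0-\mu_k|^4\le C/m^2$ and $Q1\le1/\kappa$. Lemma 7 and (8) then bound the conditional mean of $\zeta^2$ by
$$\frac CJ\Big(\sum_k\hat f_k|\hat\mu_k-\mu_k|^4+m^{-2}\Big)\le\frac CJ\Big(\sum_ka_k+\omega\Big).$$
By (7), $\mathbb E\zeta^2\le C\omega/J\le C\omega^{1/4}/n$. Lemma 5 and (7) give
$$n\mathbb E\|\tilde p-p-v\|^2\le Cn\Big\{|f|^2(\mathbb E\zeta^2+\mathbb E\varepsilon^4)+\sum_k\mathbb Ea_k^2\Big\}\le C\omega^{1/4}.$$
Since $n\mathbb E\|v\|^2\le C$, the Cauchy–Schwarz inequality yields $\mathbb E\big|n\|\tilde p-p\|^2-n\|v\|^2\big|\le C\omega^{1/8}$. Lemma 6 and $n^{-1/6}\le\omega^{1/8}$ complete the proof. ∎

### Proof of Theorem 3

**Parts (a) and (c).** For $n<10$, the error of $f$ is at most $C|f|^2\le C\Psi_n(f)$. Let $n\ge10$. Forming $Q$ and $\hat G$ takes at most $n/2$ draws in expectation. Only the $n$ most frequent categories can have $n_k>0$, so $\sum_kn_k\le n/2$. The budget is therefore respected.

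By Lemma 7, $\hat G$ is unbiased for $G$ and $\mathbb E\Delta^2\le C/n$. Also $\mathbb E|\hat\mu_k-\mu_k|^2\le2/(n_k+1)\le\min(2,4\tau/f_k)$. By (4),
$$\mathbb E\|\tilde p-p\|^2\le C\Big\{\frac{|f|^2}n+\sum_kf_k\min(f_k,\tau)\Big\}\le C\Psi_n(f).$$
In part (c), $\Delta=\|Q-P\|_*$ and the means are exact, so (4) gives $C|f|^2/n$.

**Part (b).** We use Assouad's method with adaptively chosen observations, as in Arias-Castro et al. [2013]. Choose $\delta_*\in(0,1/2]$ with $2\sqrt{d-1}\operatorname{artanh}\delta_*<B$, and define the positive numbers $\delta_k$ by $\delta_k^2=\delta_*^2\min(1,\tau/f_k)$.

*A random dataset.* Draw independent uniform signs $\sigma_k$, and fix $N$ labels with frequencies $f$. Given $\sigma$, draw the covariates independently from the cube $\{\pm(d-1)^{-1/2}\}^{d-1}$. In category $k$ their density relative to the uniform law is $1+\sigma_k\delta_kt$, where $t$ is the sign of the first coordinate.

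As $N\to\infty$ with $f$ and $n$ fixed, the empirical law of the data converges in probability to a law with conditional probabilities
$$p_k^\sigma(z)=\frac{f_k(1+\sigma_k\delta_kt)}{1+t\sum_lf_l\sigma_l\delta_l}.$$
This is a softmax model whose slopes differ by less than $B$. Its second moment matrix is at least $I/\{2(d-1)\}\succ\lambda I$. Under a model constraint, the limiting log-likelihood is strictly concave and is maximized by $p^\sigma$. So the dataset lies in $\mathcal D(f)$ with probability tending to one, and $p\to p^\sigma$ in probability.

Fix a vertex $z^+$ with $t=1$. Its limiting mass is at least $2^{-d}$. We may clip $\tilde p$ to $[0,1]$, and then
$$\sup_{\mathcal D(f)}\mathbb E\|\tilde p-p\|^2\ge2^{-d-1}\sum_k\mathbb E\{\tilde p_k(z^+)-p_k^\sigma(z^+)\}^2-o(1),\tag{12}$$
where the right side averages over $\sigma$ and the data.

*Testing one sign.* The derivative of $p_k^\sigma(z^+)$ with respect to $\sigma_k\delta_k$ is
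$$f_k\,\frac{1-f_k+\sum_{l\ne k}f_l\sigma_l\delta_l}{(1+\sum_lf_l\sigma_l\delta_l)^2}\ge\frac29\lambda f_k .$$
So flipping $\sigma_k$ moves $p_k^\sigma(z^+)$ by at least $cf_k\delta_k$.

Let $m_k$ count the covariates read from category $k$. By the chain rule, the Kullback–Leibler divergence from the law of the transcript under $\sigma$ to its law after the flip is at most $3\delta_k^2\mathbb E_\sigma m_k$. Pinsker's inequality and $\sqrt a\le(1+a)/2$ bound their total variation distance by $1/2+\delta_k^2\mathbb E_\sigma m_k$.

Apply Le Cam's two-point inequality to each flip and average over $\sigma$. The sum in (12) is then at least
$$c\sum_kf_k^2\delta_k^2\Big(\frac12-\delta_k^2\mathbb Em_k\Big)\ge c\,\delta_*^2\Big\{\frac12\sum_kf_k\min(f_k,\tau)-\delta_*^2n\tau^2\Big\},\tag{13}$$
because $f_k\delta_k^2\le\delta_*^2\tau$ and $\sum_k\mathbb Em_k\le n$.

For the $n$ largest frequencies use $a\min(a,\tau)\ge a\tau-\tau^2/4$. The other frequencies are at most $\tau$. Hence
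$$\sum_kf_k\min(f_k,\tau)\ge\frac34n\tau^2+\sum_{k>n}f_{(k)}^2\ge\frac34\Psi_n(f).$$
Since $n\tau^2\le\Psi_n(f)$ and $\delta_*^2\le1/4$, the expression in braces in (13) is at least $\Psi_n(f)/8$. Letting $N\to\infty$ in (12) proves (b). ∎
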